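\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}[1]{x^{(#1)}}

\begin{document}

\begin{frontmatter}

\title{The exact worst-case complexity of a Weiszfeld-like algorithm for the Weber problem on a closed and convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The constrained Weber problem asks for the point of a closed and convex set with the least weighted sum of distances to $m$ given vertices. Torres proposed a projected Weiszfeld algorithm for it. He proved a descent property, and showed that fixed points are optimal if they are regular and are not vertices.

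That algorithm can stall at a vertex that is not optimal. We change the step at the vertices, which affects at most the first iteration under the original starting rule. The solution is then the only fixed point, and the iterates converge to it from every feasible point, with no regularity hypothesis.

The main result determines the speed of the method. Started at the best projected vertex, it reaches relative error $\eps$ within $(1+o(1))\,\eps^{-1}\ln(\Delta/\eps)$ iterations as $\eps\to0$, where $\Delta$ measures the spread of the distances from the starting point to the vertices. The estimate is uniform in $\Delta$, the dimension, the number of vertices, the weights and the feasible set. Examples with four vertices in the plane attain it, including the leading constant. Even without constraints, the earlier bound of Beck and Sabach is linear in $\Delta$.
\end{abstract}

\end{frontmatter}

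\section{Introduction}

Consider distinct vertices $a^1,\ldots,a^m\in\R^n$, not all on one line, with positive weights $w_1,\ldots,w_m$ of sum $W$. Given a nonempty, closed and convex set $\Omega\subset\R^n$, the constrained Weber problem is
\begin{equation}
\label{eq:problem}
\min_{x\in\Omega} f(x),\qquad f(x)=\sum_{j=1}^m w_j\|x-a^j\|.
\end{equation}
Since $f$ is coercive and strictly convex, there is exactly one solution $x^*$. We write $f^*=f(x^*)>0$, and we say that $x\in\Omega$ is $\eps$-optimal if $f(x)\le(1+\eps)f^*$.

For $\Omega=\R^n$, the classical method is the iteration of Weiszfeld \cite{weiszfeld}. Kuhn \cite{kuhn} proved its convergence when no iterate is a vertex, and Katz \cite{katz} studied its local rate. In \cite{vardizhang} Vardi and Zhang gave a step that leaves any vertex that is not optimal. In \cite{becksabach} Beck and Sabach obtained a global $O(1/k)$ estimate for the method started with such a step from the best vertex. To compare their estimate with ours, let $\x0$ be the starting point. We say that its \emph{spread} is at most $\Delta$ if
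\begin{equation}
\label{eq:spread}
\Delta\ge1\qquad\text{and}\qquad \frac{f(\x0)}{W^2}\sum_{j:\,a^j\ne\x0}\frac{w_j}{\|\x0-a^j\|}\le\Delta .
\end{equation}
Away from the vertices, the quantity bounded here is the ratio of the weighted arithmetic and harmonic means of the distances. In these terms, the estimate of \cite{becksabach} gives an $\eps$-optimal point in $O(\Delta/\eps^3)$ iterations.

For a general $\Omega$, Torres \cite{torres} combined the iteration of \cite{vardizhang} with a projection, and related the fixed points of the resulting map to $x^*$. In \cite{nguyen} Nguyen proved that the projected iteration converges, also in Hilbert spaces, under the assumption that no iterate is a vertex. Neither work gives a rate.

The vertices can also be avoided by smoothing $f$, as in the hyperboloid approximation of Eyster et al. \cite{eyster}. The estimates of Beck \cite{beck} and of Pillutla et al. \cite{pillutla} for smoothed Weiszfeld iterations are inversely proportional to the smoothing parameter, and lead to $O(\eps^{-2})$ iterations. There are faster methods of other kinds, such as the accelerated scheme in \cite{becksabach} and the nearly linear time algorithm of Cohen et al. \cite{cohen}, both for $\Omega=\R^n$. Our subject is the Weiszfeld iteration itself.

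We first extend the theorem of \cite{torres} to every point of every closed and convex set. This requires a change of the step at the vertices. We then prove the main result, Theorem \ref{th:exact}: if $\x0$ is at least as good as the projections of the vertices, the worst-case number of iterations needed to reach an $\eps$-optimal point is
\[
(1+o(1))\,\frac1\eps\,\ln\frac\Delta\eps\qquad(\eps\to0),
\]
uniformly in $\Delta\ge1$. To our knowledge, this is new even for $\Omega=\R^n$. Theorem \ref{th:count} gives a non-asymptotic bound for all the starting points allowed in \cite{torres}. As a consequence, the bound for the hyperboloid approximation improves to $O(\eps^{-1}\ln(1/\eps))$.

Section \ref{sec:review} recalls the results of \cite{torres}, and Section \ref{sec:algorithm} defines the algorithm. The lemmas are collected in Section \ref{sec:lemmas}, and the main theorems are in Section \ref{sec:main}. Section \ref{sec:examples} contains the examples that give the lower bounds, and Section \ref{sec:conclusions} the conclusions.

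Throughout, $\|\cdot\|$ is the Euclidean norm, $P_\Omega$ is the projection onto $\Omega$, $d_j(x)=\|x-a^j\|$ and $d_j^*=d_j(x^*)$. The letter $C$ denotes an absolute constant that may change from line to line. By the triangle inequality,
\begin{equation}
\label{eq:lip}
|f(x)-f(z)|\le W\|x-z\|\le f(x)+f(z),\qquad x,z\in\R^n.
\end{equation}

\section{The projected Weiszfeld algorithm}
\label{sec:review}

Let $\eta(x)=w_i$ if $x=a^i$, and $\eta(x)=0$ if $x$ is not a vertex. Define
\[
L(x)=\sum_{j:\,a^j\ne x}\frac{w_j}{d_j(x)},\qquad
\widetilde R(x)=\sum_{j:\,a^j\ne x}\frac{w_j(a^j-x)}{d_j(x)}.
\]
The number $L(x)$ is called $2A(x)$ in \cite{torres}. The iteration function of \cite{vardizhang} is
\[
T(x)=x+\max\left\{0,\,1-\frac{\eta(x)}{\|\widetilde R(x)\|}\right\}\frac{\widetilde R(x)}{L(x)},
\]
with $T(x)=x$ if $\widetilde R(x)=0$. For $x\in\Omega$, Torres sets $Q(x)=P_\Omega(T(x))$ if $x$ is not a vertex. At a vertex, $Q(x)$ is the feasible point of the segment $[x,T(x)]$ that is closest to $T(x)$. The map $Q$ is iterated from a point $\x0\in\Omega$ such that
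\begin{equation}
\label{eq:start}
f(\x0)\le f(a^j)\quad\text{whenever } a^j\in\Omega.
\end{equation}

\begin{theorem}[Torres \cite{torres}]
\label{th:torres}
Let $x\in\Omega$. If $Q(x)\ne x$, then $f(Q(x))<f(x)$. In particular, $Q(x^*)=x^*$. Suppose also that $\Omega$ is described by continuously differentiable convex inequalities and affine equations, and that $x$ is a regular point and not a vertex. Then $Q(x)=x$ if and only if $x$ is a KKT point, if and only if $x=x^*$.
\end{theorem}

\begin{remark}
The equivalence fails at the vertices. Take $\Omega=\{x\in\R^2:x_2\le0\}$, $a^1=(0,0)$, $a^2=(4,3)$, $a^3=(3,4)$ and unit weights. Then $\widetilde R(a^1)=(7/5,7/5)$, so the segment $[a^1,T(a^1)]$ meets $\Omega$ only at $a^1$, and $Q(a^1)=a^1$. However, the derivative of $f$ at $a^1$ in the feasible direction $(1,0)$ is $-2/5$. Since $\x0=a^1$ satisfies (\ref{eq:start}), the algorithm of \cite{torres} can stall at a point that is not optimal.
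\end{remark}

\section{The proposed algorithm}
\label{sec:algorithm}

For $x\in\Omega$ consider the function
\begin{align}
G_x(z)&=f(z)+\sum_{j:\,a^j\ne x}\frac{w_j\,(d_j(z)-d_j(x))^2}{2d_j(x)}\label{eq:G1}\\
&=f(x)-\langle\widetilde R(x),z-x\rangle+\eta(x)\|z-x\|+\frac{L(x)}2\|z-x\|^2.\label{eq:G2}
\end{align}
The second expression follows by expanding the squares. This is the usual majorant of $f$ in the analysis of Weiszfeld's method (see \cite{vardizhang,torres,becksabach}), and $T(x)$ minimizes it over $\R^n$. We minimize it over $\Omega$, and define the iteration function $S$ and the residual $s$ by
\[
S(x)=\mathop{\mathrm{argmin}}_{z\in\Omega}G_x(z),\qquad s(x)=L(x)\,\|S(x)-x\|.
\]

\begin{remark}
\label{rem:S}
By (\ref{eq:G2}), $S(x)=Q(x)$ unless $x$ is a vertex and $T(x)\notin\Omega$. For a feasible vertex $a^i$ and $\tau>0$, put
\begin{equation}
\label{eq:arc}
y(\tau)=P_\Omega\left(a^i+\frac{\widetilde R(a^i)}{L(a^i)+w_i/\tau}\right).
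\end{equation}
The optimality condition for (\ref{eq:G2}) shows that $S(a^i)=y(\tau)$ if $\tau>0$ solves the scalar equation $\|y(\tau)-a^i\|=\tau$, and that $S(a^i)=a^i$ if there is no such $\tau$.
\end{remark}

\begin{algorithm}
\label{alg}
Choose a tolerance $\eps\in(0,1/2]$ and a point $\x0\in\Omega$ that satisfies (\ref{eq:start}). For $k=0,1,\ldots$ repeat:

\smallskip
\noindent{\bf Step 1:} Set $\x{k+1}=S(\x k)$.

\smallskip
\noindent{\bf Step 2:} If $s(\x k)\le\eps W/3$, stop and return $\x{k+1}$.
\end{algorithm}

We will see that only the first iteration can start at a vertex. Every other iteration is that of \cite{torres}, and costs $O(mn)$ operations and one projection. A particular case of (\ref{eq:start}) is
\begin{equation}
\label{eq:best}
f(\x0)\le f(P_\Omega(a^j)),\qquad j=1,\ldots,m,
\end{equation}
which holds if $\x0$ is the best projected vertex. The two rules coincide when all the vertices are feasible. To measure the difference between them, let
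\[
J=\{j: f(P_\Omega(a^j))<f(\x0)\},\qquad \nu=|J|,\qquad
\Gamma=\max_{j\in J}\frac{f(\x0)}{W\,\mathrm{dist}(a^j,\Omega)},
\]
with $\Gamma=0$ if $J$ is empty. Under (\ref{eq:start}) the vertices indexed by $J$ are infeasible, so $\Gamma$ is finite. Under (\ref{eq:best}) we have $\nu=\Gamma=0$.

\section{Definitions and technical lemmas}
\label{sec:lemmas}

The first lemma is the standard three-point inequality. Away from the vertices it appears in \cite{becksabach} and in \cite[Lemma 3.5]{nguyen}.

\begin{lemma}
\label{lem:three}
Let $x,z\in\Omega$, $y=S(x)$ and $h=\|y-x\|$. Then
\begin{equation}
\label{eq:three}
f(y)-f(z)\le\frac{L(x)}2\left(\|z-x\|^2-\|z-y\|^2\right).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $f(x)-f(y)\ge s(x)h/2$.
\item[(b)] $f(y)-f(z)\le s(x)\|z-x\|$.
\item[(c)] If $f(z)\le f(y)$, then $\|z-y\|\le\|z-x\|$ and $\|z-x\|\ge h/2$.
\end{enumerate}
\end{lemma}

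\begin{proof}
Since $G_x$ is strongly convex with modulus $L(x)$,
\begin{equation}
\label{eq:strong}
G_x(z)\ge G_x(y)+\frac{L(x)}2\|z-y\|^2.
\end{equation}
By (\ref{eq:G1}), $f(y)\le G_x(y)$ and $G_x(z)\le f(z)+\frac12L(x)\|z-x\|^2$. This proves (\ref{eq:three}), and (a) is the case $z=x$. The right side of (\ref{eq:three}) equals $L(x)(\langle z-x,y-x\rangle-h^2/2)$, which gives (b). Item (c) follows from (\ref{eq:three}) and $h\le\|z-x\|+\|z-y\|$. \qed
\end{proof}

For $x\in\Omega$, define the slope $\sigma(x)$ as the least $c\ge0$ such that $f(z)\ge f(x)-c\|z-x\|$ for all $z\in\Omega$. Thus $\sigma(x)\le W$, and $\sigma(x)=0$ if and only if $x=x^*$. The next lemma shows that neither the slope nor the residual can increase along the iteration.

\begin{lemma}
\label{lem:slope}
For every $x\in\Omega$ we have $\sigma(S(x))\le s(x)\le\sigma(x)$.
\end{lemma}

\begin{proof}
Let $y=S(x)$ and $h=\|y-x\|$. Take $z\in\Omega$, $t\in(0,1]$ and $z_t=y+t(z-y)$. Since $|d_j(y)-d_j(x)|\le h$ and $|d_j(z_t)-d_j(y)|\le t\|z-y\|$,
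\[
(d_j(z_t)-d_j(x))^2-(d_j(y)-d_j(x))^2\le 2th\|z-y\|+t^2\|z-y\|^2.
\]
Hence, by (\ref{eq:G1}) and the convexity of $f$,
\[
0\le G_x(z_t)-G_x(y)\le t\,(f(z)-f(y))+t\,s(x)\|z-y\|+\tfrac12t^2L(x)\|z-y\|^2.
\]
Dividing by $t$ and letting $t\to0$ gives $\sigma(y)\le s(x)$.

The derivative of $f$ at $x$ in the feasible direction $y-x$ is $-\langle\widetilde R(x),y-x\rangle+\eta(x)h$, so this number is at least $-\sigma(x)h$. By (\ref{eq:strong}) with $z=x$ and by (\ref{eq:G2}),
\[
f(x)\ge G_x(y)+\tfrac12L(x)h^2\ge f(x)-\sigma(x)h+L(x)h^2.
\]
Therefore $s(x)=L(x)h\le\sigma(x)$. \qed
\end{proof}

For a point $x$ that is not a vertex, and for $\rho>0$, define
\[
H(x)=\sum_{j=1}^m w_j\left[d_j^*\ln\frac{d_j^*}{d_j(x)}-d_j^*+d_j(x)\right]\ge0,\qquad \psi(\rho)=\rho-1-\ln\rho\ge0,
\]
where $0\ln0=0$. The logarithmic part of $H$ is adapted from the potential used by Straszak and Vishnoi \cite{straszak} for a damped reweighted least squares method. There the damping keeps the ratios of consecutive weights close to one. Our steps are not damped, and the resulting error is measured by $\psi$. We will use the bounds
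\begin{equation}
\label{eq:psi}
\psi(\rho)\le\frac{(\rho-1)^2}{\rho},\qquad \psi(\rho)\le|\rho-1|\max\{1,\rho^{-1/2}\}.
\end{equation}
The first follows from $\ln\rho\ge1-1/\rho$. The second is clear for $\rho\ge1$, and for $\rho<1$ it follows from $\ln(1/\rho)\le\rho^{-1/2}-\rho^{1/2}$.

\begin{lemma}
\label{lem:entropy}
Suppose that $x\in\Omega$ is not a vertex. Let $y=S(x)$ and $\rho_j=d_j(y)/d_j(x)$. Then
\begin{equation}
\label{eq:ratio}
f(y)-f^*\le\sum_{j=1}^m w_j\,(d_j^*-d_j(y))(\rho_j-1).
\end{equation}
If $y$ is not a vertex either, then
\begin{equation}
\label{eq:entropy}
f(y)-f^*\le H(x)-H(y)+\|y-x^*\|\sum_{j=1}^m w_j\psi(\rho_j).
\end{equation}
\end{lemma}

\begin{proof}
We have $\nabla G_x(y)=\sum_j w_j(y-a^j)/d_j(x)$ and $\langle\nabla G_x(y),x^*-y\rangle\ge0$. The Cauchy--Schwarz inequality gives $\langle y-a^j,x^*-y\rangle\le d_j(y)(d_j^*-d_j(y))$. Therefore
\[
0\le\sum_j w_j\rho_j\,(d_j^*-d_j(y)).
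\]
Adding $f(y)-f^*=-\sum_j w_j(d_j^*-d_j(y))$ proves (\ref{eq:ratio}).

Next, $H(x)-H(y)=\sum_j w_j[d_j^*\ln\rho_j-d_j(x)(\rho_j-1)]$. Subtracting this from the right side of (\ref{eq:ratio}) leaves
\[
\sum_j w_j\left[d_j^*\psi(\rho_j)-d_j(x)(\rho_j-1)^2\right]\le\sum_j w_j\,(d_j^*-d_j(y))\,\psi(\rho_j),
\]
where we used the first bound in (\ref{eq:psi}). Since $d_j^*-d_j(y)\le\|y-x^*\|$, we obtain (\ref{eq:entropy}). \qed
\end{proof}

From now on $\x{k+1}=S(\x k)$ for all $k\ge0$, regardless of the stopping test, and we abbreviate
\[
f_k=f(\x k),\quad u_k=f_0-f_k,\quad s_k=s(\x k),\quad h_k=\|\x{k+1}-\x k\|,\quad d_{j,k}=d_j(\x k).
\]
The following lemma says that steps with comparable residuals cannot travel far inside a small ball. Its constant does not depend on the dimension.

\begin{lemma}
\label{lem:ball}
Let $a\in\R^n$, $\beta,r>0$ and $M,K\ge1$. Let $\mathcal K$ be a set of indices such that
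\[
\beta\le s_k\le M\beta,\qquad \|\x k-a\|\le r,\qquad h_k\le Kr\qquad\text{for all }k\in\mathcal K.
\]
Then $\sum_{k\in\mathcal K}h_k\le(4M+2K)\,r$.
\end{lemma}

\begin{proof}
It suffices to treat a finite set with least element $p$ and greatest element $q>p$. These two indices contribute at most $2Kr$. For the others, items (a) and (b) of Lemma \ref{lem:three} give
\[
\frac\beta2\sum_{k\in\mathcal K,\ p<k<q}h_k\le f_{p+1}-f_q\le s_p\|\x q-\x p\|\le2M\beta r,
\]
so they contribute at most $4Mr$. \qed
\end{proof}

The iteration is unchanged when the weights are multiplied by a positive constant, and it commutes with dilations of the whole problem. These operations preserve relative errors, $s/W$, $\nu$, $\Gamma$ and condition (\ref{eq:spread}). We may therefore assume in the proofs that
\begin{equation}
\label{eq:normal}
W=1,\qquad f_0=1.
\end{equation}
Then $L(\x0)\le\Delta$ and $u_k\le1$. By (\ref{eq:lip}), any two of the points $x^*,\x0,\x1,\ldots$ are at distance at most $2$.

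Item (b) below adapts to the constrained problem the argument used in \cite{becksabach} to keep the iterates away from the vertices.

\begin{lemma}
\label{lem:away}
Assume (\ref{eq:spread}), (\ref{eq:start}) and (\ref{eq:normal}), and let $\eps\in(0,1/2]$.
\begin{enumerate}
\item[(a)] If $s_k\le\eps/3$, then $\x{k+1}$ is $\eps$-optimal.
\item[(b)] For all $k$, we have $d_{j,k}\ge u_k$ if $j\notin J$, and $d_{j,k}\ge1/\Gamma$ if $j\in J$.
\item[(c)] If $s_0>\eps/3$, then $u_1\ge\eps^2/(18\Delta)$, and no $\x k$ with $k\ge1$ is a vertex.
\item[(d)] If (\ref{eq:best}) holds, then $f^*\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), Lemma \ref{lem:slope} and (\ref{eq:lip}) give $f_{k+1}-f^*\le\frac\eps3(f_{k+1}+f^*)$, and $(3+\eps)/(3-\eps)\le1+\eps$.

For (b), let $j\notin J$. Since $P_\Omega$ is nonexpansive,
\[
d_{j,k}\ge\|\x k-P_\Omega(a^j)\|\ge f(P_\Omega(a^j))-f_k\ge u_k.
\]
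The case $j\in J$ follows from the definition of $\Gamma$.

For (c), Lemma \ref{lem:three}(a) gives $u_1\ge s_0^2/(2L(\x0))$, and then (b) shows that $d_{j,k}>0$ for $k\ge1$.

For (d), we have $1\le f(P_\Omega(a^j))\le f^*+\|P_\Omega(a^j)-x^*\|\le f^*+d_j^*$. Multiplying by $w_j$ and summing gives $1\le2f^*$. \qed
\end{proof}

\section{Convergence and complexity results}
\label{sec:main}

We begin with the form of Theorem \ref{th:torres} that holds without exceptions. For points and sequences that avoid the vertices, the corresponding statements are in \cite{nguyen}.

\begin{theorem}
\label{th:converge}
Let $\Omega$ be nonempty, closed and convex, and let $x\in\Omega$. Then $S(x)=x$ if and only if $x=x^*$, and otherwise $f(S(x))<f(x)$. For every $\x0\in\Omega$, the sequence $\{\x k\}$ converges to $x^*$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:slope}, $x=x^*$ implies $s(x)\le\sigma(x)=0$, and $S(x)=x$ implies $\sigma(x)\le s(x)=0$. Strict descent follows from Lemma \ref{lem:three}(a).

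To prove convergence, we may assume that no iterate equals $x^*$. Then $f_k$ is strictly decreasing, so only finitely many iterates are vertices. The sequence is bounded by (\ref{eq:lip}). Let $\bar x$ be a cluster point. Since $f(\bar x)\le f_k$ for all $k$, Lemma \ref{lem:three}(c) shows that $\|\x k-\bar x\|$ is nonincreasing. Hence $\x k\to\bar x$.

Suppose that $\bar x\ne x^*$, and apply (\ref{eq:ratio}) with $x=\x k$ and $k$ large. The left side is at least $f(\bar x)-f^*>0$, while each term on the right with $a^j\ne\bar x$ tends to zero. So $\bar x$ is a vertex $a^i$, and the $i$-th term is eventually positive. Since $d_i^*-d_{i,k+1}\to d_i^*>0$, we get $d_{i,k+1}>d_{i,k}$ for all large $k$. This contradicts $d_{i,k}\to0$. \qed
\end{proof}

The next theorem counts the iterations for every starting point allowed in \cite{torres}.

\begin{theorem}
\label{th:count}
Suppose that $\x0$ satisfies (\ref{eq:start}) and has spread at most $\Delta$. Let $\eps\in(0,1/2]$ and $\Lambda=\ln((\Delta+\Gamma)/\eps)$. Then Algorithm \ref{alg} returns an $\eps$-optimal point after at most
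\begin{equation}
\label{eq:count}
C\left(\frac\Lambda\eps+\min\left\{\nu\Lambda,\ \sqrt{\frac\Gamma\eps}\right\}\right)
\end{equation}
iterations. Under (\ref{eq:best}), this bound is $C\eps^{-1}\ln(\Delta/\eps)$.
\end{theorem}

\begin{proof}
Assume (\ref{eq:normal}) and put $\alpha=\eps/3$. The returned point is $\eps$-optimal by Lemma \ref{lem:away}(a). We may suppose that $s_0>\alpha$, and we have to count the indices $k\ge1$ with $s_k>\alpha$. Let $\mu=1/\max\{18\Delta/\eps^2,\Gamma\}$. By Lemma \ref{lem:away} and $\Lambda\ge\ln2$,
\[
u_k\ge\mu,\qquad d_{j,k}\ge\mu\qquad(k\ge1),\qquad\qquad 1+\log_2(1/\mu)\le C\Lambda.
\]
Divide the indices to be counted into the classes
\[
\mathcal K_\beta=\{k\ge1:\beta<s_k\le2\beta\},\qquad \beta=\alpha,2\alpha,4\alpha,\ldots
\]
Lemma \ref{lem:ball} with $a=\x0$, $r=2$, $M=2$ and $K=1$ gives
\begin{equation}
\label{eq:length}
\sum_{k\in\mathcal K_\beta}h_k\le20.
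\end{equation}

Call $j$ \emph{near} at step $k\ge1$ if $h_k>6d_{j,k}$, and \emph{far} otherwise. Recall that $s_k=\sum_j w_jh_k/d_{j,k}$. Each $k\in\mathcal K_\beta$ falls under at least one of the following cases.

\smallskip
\emph{Case 1: $h_k>6u_k$.} Lemma \ref{lem:three}(a) gives $u_{k+1}\ge(1+\eps)u_k$. The sequence $\{u_k\}_{k\ge1}$ is nondecreasing and lies in $[\mu,1]$. So this case occurs at most $C\Lambda/\eps$ times in all the classes together.

\smallskip
\emph{Case 2: the far indices contribute at least $\beta/2$ to $s_k$.} Fix $j$, and consider the sum of $h_k/d_{j,k}$ over those $k\in\mathcal K_\beta$ at which $j$ is far. The terms with $d_{j,k}>1$ add up to at most $20$, by (\ref{eq:length}). For $r=1,\frac12,\frac14,\ldots$, the terms with $r/2<d_{j,k}\le r$ add up to at most $40$, by Lemma \ref{lem:ball} with $a=a^j$, $M=2$ and $K=6$. Only values $r\ge\mu$ occur, so the whole sum is at most $C\Lambda$.

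Multiplying by $w_j$ and summing over $j$, we see that Case 2 occurs at most $C\Lambda/\beta$ times in $\mathcal K_\beta$. The sum over $\beta$ is at most $C\Lambda/\eps$.

\smallskip
\emph{Case 3: neither of the above.} Now $h_k\le6u_k$, so every near index belongs to $J$, by Lemma \ref{lem:away}(b). Therefore
\begin{equation}
\label{eq:near}
b_kh_k>\frac\beta2,\qquad\text{where}\quad b_k=\sum_{j\in J\text{ near at step }k}\frac{w_j}{d_{j,k}}.
\end{equation}
If $j$ is near at step $k$ and $l>k$, then Lemma \ref{lem:three}(c) gives $\|\x l-\x k\|\ge h_k/2>3d_{j,k}$, and so $d_{j,l}>2d_{j,k}$. Thus the distance to $a^j$ at least doubles from one step at which $j$ is near to the next.

It follows that each $j$ is near at most $C\Lambda$ times, so Case 3 occurs at most $C\nu\Lambda$ times. Since $d_{j,k}\ge1/\Gamma$ for $j\in J$, it also follows that $\sum_{k\ge1} b_k\le2\Gamma$. If Case 3 occurs $N_\beta$ times in $\mathcal K_\beta$, then (\ref{eq:length}), (\ref{eq:near}) and the Cauchy--Schwarz inequality yield
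\[
N_\beta\sqrt{\beta/2}\le\sum_{k\in\mathcal K_\beta}\sqrt{b_kh_k}\le\sqrt{40\,\Gamma}.
\]
Hence $\sum_\beta N_\beta\le C\sqrt{\Gamma/\eps}$. Adding the three cases proves (\ref{eq:count}). \qed
\end{proof}

\begin{remark}
The bound (\ref{eq:count}) can be achieved without solving the scalar equation of Remark \ref{rem:S}, because the proof uses the first step only through the inequality $u_1\ge\eps^2/(18\Delta)$. Assume (\ref{eq:normal}), and let $\x0=a^i$, $\alpha=\eps/3$ and $\tau=\alpha/\Delta$. The point $y(\tau)$ in (\ref{eq:arc}) minimizes $G_{a^i}(z)+w_i(\|z-a^i\|-\tau)^2/(2\tau)$ over $\Omega$. If $a^i$ is not $\eps$-optimal, then $1-f^*>\alpha(1+f^*)$. By (\ref{eq:lip}), this implies $\|a^i-x^*\|\ge\tau$ and $1-f^*\ge\alpha\|a^i-x^*\|$. Comparison with the point of $[a^i,x^*]$ at distance $\tau$ from $a^i$ then gives
\[
f(y(\tau))\le1-\alpha\tau+\tfrac12\Delta\tau^2=1-\frac{\eps^2}{18\Delta}.
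\]
So one may take $\x1=y(\tau)$ if this inequality holds, and return $a^i$ otherwise. Every iteration then uses exactly one projection.
\end{remark}

The hyperboloid approximation is a constrained Weber problem in one more dimension. This gives a bound that does not depend on the data.

\begin{corollary}
\label{cor:smooth}
Let $\eps\in(0,1/2]$, $z^{(0)}=P_\Omega(\sum_jw_ja^j/W)$ and $\delta=\eps f(z^{(0)})/(6W)$. Define
\[
z^{(k+1)}=P_\Omega\left(\frac{\sum_jc_{j,k}\,a^j}{\sum_jc_{j,k}}\right),\qquad c_{j,k}=\frac{w_j}{\sqrt{\|z^{(k)}-a^j\|^2+\delta^2}}.
\]
Then $z^{(k)}$ is $\eps$-optimal for all $k\ge C\eps^{-1}\ln(1/\eps)$.
\end{corollary}

\begin{proof}
We have $\|z^{(0)}-x^*\|\le\|\sum_jw_ja^j/W-x^*\|\le f^*/W$. Hence $f(z^{(0)})\le2f^*$ and $W\delta\le\eps f^*/3$.

The points $(z^{(k)},\delta)$ are the iterates of $S$ for the vertices $(a^j,0)$ and the set $\Omega\times\{\delta\}$. No vertex is feasible, so (\ref{eq:start}) holds. The Weber function $\hat f$ of this problem satisfies $f(z)\le\hat f(z,\delta)\le f(z)+W\delta$. Therefore the spread and $\Gamma$ are both at most $1+6/\eps$. Theorem \ref{th:count} with tolerance $\eps/3$, together with the descent property, gives for the stated $k$
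\[
f(z^{(k)})\le(1+\eps/3)(f^*+W\delta)\le(1+\eps/3)^2f^*\le(1+\eps)f^*,
\]
as required. \qed
\end{proof}

We come to the main result. Let $N$ be the first index such that $\x N$ is $\eps$-optimal. Define $\mathcal N(\eps,\Delta)$ as the supremum of $N$ over all problems (\ref{eq:problem}), with any $n$ and $m$, and over all starting points of spread at most $\Delta$ that satisfy (\ref{eq:best}).

\begin{theorem}
\label{th:exact}
Uniformly in $\Delta\ge1$,
\[
\lim_{\eps\to0}\ \frac{\eps\,\mathcal N(\eps,\Delta)}{\ln(\Delta/\eps)}=1.
\]
The same holds if the supremum is restricted to $\Omega=\R^2$, $m=4$, and $\x0$ equal to the best vertex.
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{lem:lower} in the next section. For the upper bound, assume (\ref{eq:normal}) and put $\alpha=\eps/3$ and $\Lambda=\ln(\Delta/\eps)$. Fix $M\ge1$, put $K=M^4$, and take $\eps\le1/(8K^2M^2)$. The constants $C$ below do not depend on $M$.

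Let $p\ge1$ be the number of iterations of Algorithm \ref{alg} with tolerance $M\eps$. By Theorem \ref{th:count} and Lemma \ref{lem:slope},
\begin{equation}
\label{eq:p}
p\le\frac{C\Lambda}{M\eps},\qquad\qquad s_k\le\sigma(\x k)\le M\alpha\quad\text{for all }k\ge p.
\end{equation}
We may assume that $q=N-p-1$ is positive. Let $\mathcal K=\{p,\ldots,N-2\}$, a set with $q$ elements. By Lemma \ref{lem:away}, we have $s_k>\alpha$ for $0\le k\le N-2$, $f^*\ge1/2$, and
\begin{equation}
\label{eq:floor}
d_{j,k}\ge u_k\ge\frac{\eps^2}{18\Delta}\qquad\text{for all $j$ and all $k\ge1$.}
\end{equation}
Put $\rho_{j,k}=d_{j,k+1}/d_{j,k}$ and $E_k=\sum_jw_j\psi(\rho_{j,k})$. Summing (\ref{eq:entropy}) over $\mathcal K$ gives
\begin{equation}
\label{eq:sum}
q\,\eps f^*\le H(\x p)+2\sum_{k\in\mathcal K}E_k.
\end{equation}
We bound $H(\x p)$ first, and then the errors $E_k$, separately for long and short steps.

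\smallskip
\emph{The initial potential.} By (\ref{eq:floor}) and Lemma \ref{lem:three}(a),
\[
d_{j,p}\ge u_p\ge\frac\alpha2\sum_{k<p}h_k\ge\frac\eps6\,\|\x p-\x0\|.
\]
Hence $d_{j,0}\le d_{j,p}+\|\x p-\x0\|\le7d_{j,p}/\eps$. If $a^j=\x0$, we use Lemma \ref{lem:three}(c) instead, which gives $d_{j,p}\ge h_0/2\ge\eps/(6\Delta)$. Together these bounds show that $L(\x p)\le13\Delta/\eps$. Since $d_j^*\le d_{j,p}+2$,
\[
\sum_jw_j\frac{(d_j^*)^2}{d_{j,p}}\le f_p+4+4L(\x p)\le\frac{55\Delta}\eps.
\]
Jensen's inequality with the weights $w_jd_j^*/f^*$ now yields
\begin{equation}
\label{eq:H}
H(\x p)\le f_p-f^*+f^*\ln\frac{55\Delta}{\eps f^*}\le f^*(\Lambda+6).
\end{equation}

\smallskip
\emph{Long steps.} For $k\in\mathcal K$ let $\zeta_k=h_k/u_{k+1}$. Lemma \ref{lem:three}(a) gives
\[
\frac{\alpha\zeta_k}2\le1-\frac{u_k}{u_{k+1}}\le\ln\frac{u_{k+1}}{u_k},
\]
so $\alpha\sum_{k\in\mathcal K}\zeta_k\le C\Lambda$ by (\ref{eq:floor}). From $d_{j,k}\le d_{j,k+1}+h_k$, (\ref{eq:floor}) and (\ref{eq:p}) we also get
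\begin{equation}
\label{eq:rho}
\frac1{\rho_{j,k}}\le1+\zeta_k,\qquad \sum_jw_j|\rho_{j,k}-1|\le\sum_j\frac{w_jh_k}{d_{j,k}}=s_k\le M\alpha.
\end{equation}
If $\zeta_k>K$, the second bound in (\ref{eq:psi}) gives $E_k\le M\alpha\sqrt{1+\zeta_k}\le M\alpha\zeta_k\sqrt{2/K}$. Consequently,
\begin{equation}
\label{eq:long}
\sum_{k\in\mathcal K,\ \zeta_k>K}E_k\le\frac{CM\Lambda}{\sqrt K}=\frac{C\Lambda}M.
\end{equation}

\smallskip
\emph{Short steps.} Let $k\in\mathcal K$ with $\zeta_k\le K$. By (\ref{eq:p}),
\[
u_{k+1}-u_k\le\sigma(\x k)\,h_k\le M\alpha K\,u_{k+1}\le u_{k+1}/2.
\]
Thus $u_{k+1}\le2u_k$ and $h_k\le2Ku_k\le2Kd_{j,k}$ for every $j$.

Fix $j$, and choose $l\in\mathcal K$ for which $d_{j,l}$ is least. Call this value $\delta_j$. By (\ref{eq:p}) and (\ref{eq:floor}),
\[
u_k=u_l+(f_l-f_k)\le\delta_j+\sigma(\x l)\|\x k-\x l\|\le\delta_j+2M\alpha\,d_{j,k}.
\]
The first bounds in (\ref{eq:psi}) and (\ref{eq:rho}) then give
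\begin{equation}
\label{eq:shortpsi}
\psi(\rho_{j,k})\le(1+K)\frac{h_k^2}{d_{j,k}^2}\le4K^2\,\frac{h_ku_k}{d_{j,k}^2}\le4K^2\left(\frac{\delta_jh_k}{d_{j,k}^2}+2M\alpha\frac{h_k}{d_{j,k}}\right).
\end{equation}
For $i\ge0$, apply Lemma \ref{lem:ball} with $a=a^j$, $\beta=\alpha$, $r=2^{i+1}\delta_j$, and $2K$ in place of $K$. It shows that the short steps with $2^i\delta_j\le d_{j,k}<2^{i+1}\delta_j$ have total length at most $4(M+K)2^{i+1}\delta_j$. Hence
\[
\sum_{k\in\mathcal K,\ \zeta_k\le K}\frac{\delta_jh_k}{d_{j,k}^2}\le\sum_{i\ge0}8(M+K)2^{-i}\le32K.
\]
Multiplying (\ref{eq:shortpsi}) by $w_j$, summing over $j$ and $k$, and using (\ref{eq:rho}) for the last term, we obtain
\begin{equation}
\label{eq:short}
\sum_{k\in\mathcal K,\ \zeta_k\le K}E_k\le128K^3+8K^2M^2\alpha^2q\le128K^3+K^2M^2\eps^2q.
\end{equation}

\smallskip
\emph{Conclusion.} Insert (\ref{eq:H}), (\ref{eq:long}) and (\ref{eq:short}) in (\ref{eq:sum}), and divide by $f^*\ge1/2$. The result is
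\[
q\,\eps\,(1-4K^2M^2\eps)\le\left(1+\frac CM\right)\Lambda+6+512K^3.
\]
Now $N=p+q+1$, $p$ is bounded in (\ref{eq:p}), and $\Lambda\ge\ln(1/\eps)\to\infty$. Therefore
\[
\limsup_{\eps\to0}\ \sup_{\Delta\ge1}\ \frac{\eps\,\mathcal N(\eps,\Delta)}{\ln(\Delta/\eps)}\le1+\frac CM.
\]
Since $M$ is arbitrary, the upper bound follows. \qed
\end{proof}

\section{Worst-case examples}
\label{sec:examples}

The first family of examples completes the proof of Theorem \ref{th:exact}. It has no constraints, so $S=Q=T$, and the lower bound also applies to the algorithms of \cite{vardizhang} and \cite{torres}.

\begin{lemma}
\label{lem:lower}
For every $\Delta\ge1$ and every sufficiently small $\eps$, there is a problem with $\Omega=\R^2$ and $m=4$ whose best vertex has spread at most $\Delta$, and for which the iteration started at that vertex has $N\ge(1-o(1))\,\eps^{-1}\ln(\Delta/\eps)$. Here $o(1)$ tends to zero with $\eps$, uniformly in $\Delta$.
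\end{lemma}

\begin{proof}
Fix $c\in(0,1/2)$ and put $\theta=\eps/(1-2c)$. Take $\eps$ so small that $8\sqrt\theta<c$. In particular, $\theta<1/256$. Let
\[
a^1=(0,0),\qquad a^2=(-\theta/\Delta,0),\qquad a^3=(1,2\theta),\qquad a^4=(1,-2\theta),
\]
with $w_1=1-\theta$, $w_2=\theta$ and $w_3=w_4=(1+\theta)/2$. Put $\kappa=\theta^2/\Delta$. Then $f(a^1)=\kappa+(1+\theta)\sqrt{1+4\theta^2}$, and
\[
1+\theta\le f(a^1)\le1+\kappa+2\theta\le f(a^3)=f(a^4).
\]
Also $f(a^2)>f(a^1)$, because $w_1>w_2$ and $a^2$ is farther than $a^1$ from $a^3$ and $a^4$. So $\x0=a^1$ is the best vertex. Its spread is at most $\Delta$, since $\Delta\le L(a^1)\le3\Delta$, $f(a^1)\le4/3$ and $W\ge2$. The optimal value satisfies
\[
f^*\le f(1-\sqrt\theta,0)=1-\sqrt\theta+\kappa+(1+\theta)\sqrt{\theta+4\theta^2}\le1+4\theta^{3/2}.
\]

We have $\|\widetilde R(a^1)\|=(1+\theta)/\sqrt{1+4\theta^2}-\theta\le1$. By convexity, for all $z$,
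\begin{equation}
\label{eq:cone}
f(z)\ge f(a^1)-\langle\widetilde R(a^1),z\rangle+(1-\theta)\|z\|\ge f(a^1)-\theta\|z\|.
\end{equation}
Hence $\sigma(a^1)\le\theta$, and Lemma \ref{lem:slope} gives $s_k\le\theta$ for all $k$. If $\x k=0$, then $\|\x{k+1}\|\le\theta/\Delta$. Otherwise $L(\x k)\ge(1-\theta)/\|\x k\|$, so that $\|\x{k+1}\|\le\|\x k\|/(1-\theta)$. By induction,
\[
\|\x k\|\le\frac\theta\Delta\,(1-\theta)^{-k}.
\]

If $\|z\|\le c$, then (\ref{eq:cone}) gives $f(z)\ge1+\eps+c\theta>(1+\eps)(1+4\theta^{3/2})$, so $z$ is not $\eps$-optimal. Therefore $\|\x N\|>c$, and
\[
N\ge\frac{\ln(c\Delta/\theta)}{-\ln(1-\theta)}=(1-2c-o(1))\,\frac1\eps\ln\frac\Delta\eps
\]
uniformly in $\Delta\ge1$. Since $c$ can be taken arbitrarily small, the lemma follows. \qed
\end{proof}

The second family explains why the projections of the infeasible vertices are included in (\ref{eq:best}). Under (\ref{eq:start}) alone, the second term of (\ref{eq:count}) cannot be omitted, and its order $\sqrt\Gamma$ cannot be improved for fixed $\eps$.

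\begin{lemma}
For every integer $q\ge2$ there is a problem in $\R^2$ with $q+1$ vertices, and a starting point satisfying (\ref{eq:start}), such that the spread and $\Gamma$ are at most $1+100q^2$ and $f(\x q)>2f^*$.
\end{lemma}

\begin{proof}
Let $\Omega=\R\times\{0\}$, $\x0=(0,0)$ and $\delta=1/(100q^2)$. Given $v=(v_0,\ldots,v_{q-1})\in[0,1]^q$, place weight $1/(4q)$ at each point $(v_i,\delta)$ and weight $3/4$ at $(1,-\delta)$. No vertex is feasible, so (\ref{eq:start}) holds.

The map $P_\Omega\circ T$ is defined even if some of these points coincide. Its iterates have the form $(t_k(v),0)$, where $t_k(v)\in[0,1]$ is continuous in $v$. By Brouwer's fixed point theorem, we can choose $v$ with $v_k=t_k(v)$ for $0\le k<q$.

For this choice and $k<q$, we have $L(\x k)\ge1/(4q\delta)$ and $\|\widetilde R(\x k)\|\le1$. Hence $|t_{k+1}-t_k|\le1/(25q)$, and $t_k\le1/25$ for all $k\le q$. At these iterates, the vertex $(1,-\delta)$ contributes more than $1/2$ to the first coordinate of $\widetilde R$, and the others contribute at least $-1/4$. Thus $t_0<t_1<\cdots<t_q$, so the vertices are distinct and not collinear.

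Finally, $f(\x q)\ge\frac34\cdot\frac{24}{25}>2(\frac14+\delta)\ge2f(1,0)\ge2f^*$. The spread and $\Gamma$ are at most $f(\x0)/\delta\le1+100q^2$. \qed
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

If the step at a vertex minimizes the Weiszfeld majorant over the feasible set, the fixed point characterization of \cite{torres} holds at every point of every closed and convex set, and the iteration converges from every feasible point. The residual never increases, and it provides a stopping test that certifies the relative error.

From the best projected vertex, the worst-case number of iterations is asymptotic to $\eps^{-1}\ln(\Delta/\eps)$. This value is already attained by unconstrained problems with four vertices in the plane. To leading order, the worst case is therefore unaffected by convex constraints, by the dimension and by the number of vertices.

Under the weaker starting rule of \cite{torres}, infeasible vertices close to $\Omega$ can cause an additional delay. Our bound for this delay has the optimal order in $\Gamma$ for each fixed $\eps$. We do not claim that its dependence on $\eps$ is optimal.

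\end{document}
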